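# Deciding Is Cheaper than Evaluating: Near-Minimax Rates for Preference-Free Exploration with Anchor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-free exploration (PFE) collects transitions without rewards and must then return an $\varepsilon$-optimal policy for every weighting of $m$ objectives. Hu and Yu (2026) study it in time-inhomogeneous linear MDPs whose kernels are mixtures of $d$ anchor kernels that can be sampled directly. With $S$ states, horizon $H$, per-step rewards in $[0,1]$ and values at most $U\in[1,H]$, they show that planning in the empirical model succeeds after $\tilde O(dSH^2U^2/\varepsilon^2)$ episodes.

We determine how far this can be lowered. For unrestricted $m$, for $\varepsilon\le cU$, and for $d,S,H$ above absolute constants, the minimax number of episodes is
$$\tilde\Theta\big(dHU\,(U+\min\{d,S\})/\varepsilon^2\big),$$
and their algorithm attains it. For tabular MDPs with $A\ge2$ actions and $H\ge2\log_2S$, reward-free learning with a generative model therefore takes $\tilde\Theta(SAH^3(S+H)/\varepsilon^2)$ transitions. When $S\le H$, serving all rewards costs only logarithmically more than serving one, although it costs a factor $S$ more with trajectory access. We also find the dependence on $m$ when $U=H$. Finally, for small $\varepsilon$ and enough objectives, reporting the return vectors of the answers is polynomially harder than finding the answers.

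## 1. Introduction

Multi-objective reinforcement learning scores behavior by $m$ reward functions at once, and a user selects a trade-off $w$ in the simplex $\Delta_m$. If data are gathered before any user arrives, one data set has to support every $w$. This is the PFE problem (Wu et al., 2021). With no limit on $m$ it becomes reward-free exploration (Jin et al., 2020).

We use the anchor-sampling protocol of Hu and Yu (2026, Assumptions 5.1 and 5.2). Their Theorem 6.14 estimates each anchor kernel in $\ell_1$ and converts that accuracy into decision accuracy. They prove that the estimation step is optimal. We ask what the decisions themselves cost under the same oracle. Write $D=\min\{d,S\}$.

Three observations guide the answer.

(C1) An optimal value function at one stage has $D$ degrees of freedom. The usual union bound therefore multiplies the single-reward cost by $D$.

(C2) Those degrees of freedom cannot be renewed at every stage. Rewards collected over $\tau$ steps change an optimal value by at most $\tau$, however fast the kernels vary. The whole value sequence is thus determined to accuracy $O(\tau)$ by about $DH/\tau$ numbers.

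(C3) Value functions of arbitrary policies obey no such constraint. An analysis that evaluates all policies must lose the saving in (C2).

**Contributions.** (M1) We turn (C2) into a guarantee for the unmodified plug-in planner, valid for every $\varepsilon\le U$ with no burn-in term. (M2) We prove a lower bound that matches it up to logarithms, even against adaptive queries with the objectives known in advance. (M3) We determine the cost of two stronger tasks, which makes (C3) information-theoretic.

The table gives the minimax numbers of episodes up to logarithms, for $d,S\ge16$, $H\ge4$ and $\varepsilon\le cU$.

| Task | Episodes | Further conditions |
|---|---|---|
| Decide for all $w$ | $dHU(U+D)/\varepsilon^2$ | $m$ unrestricted |
| Decide for all $w$ | $dH^2(H+\min\{D,\log m\})/\varepsilon^2$ | $U=H$; objectives disclosed after exploration |
| Also report return vectors | $dDHU^2/\varepsilon^2$ | $m$ unrestricted and $\varepsilon\le c$, or $m>Hd$ and $\varepsilon\le c/(Hd)$ |
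| Evaluate all policies | $dSHU^2/\varepsilon^2$ | any $m\ge1$ |

**Roadmap.** Section 2 compares access models and Section 3 fixes ours. Section 4 gives the two main tools, Section 5 the algorithms, and Section 6 the theorems. All proofs are in Appendix B.

## 2. Related Work & Protocol Alignment

For one reward, the tabular finite-horizon rate is $\tilde\Theta(SAH^4/\varepsilon^2)$ transitions with either a simulator or trajectories (Li et al., 2024; Domingues et al., 2021; Ménard et al., 2021). Anchors replace $SA$ by the feature dimension in single-reward simulator bounds (Yang and Wang, 2019; Cui and Yang, 2020).

For all rewards and trajectory access, the tabular rate is $\tilde\Theta(S^2AH^4/\varepsilon^2)$ transitions (Ménard et al., 2021; Ridel and Cohen, 2026). This is also the best simulator bound we know of, and we improve it by a factor $\min\{S,H\}$. Chen and Zhang (2026) treat finitely many known rewards under trajectory access. Wang (2026) treats simplex preferences with a simulator in discounted MDPs, where the multi-objective lower bound multiplies the scalar rate.

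For general linear MDPs with trajectory access, see Wagenmaker et al. (2022) and Hu et al. (2023). The latter prove an $\Omega(d^2H^3/\varepsilon^2)$ episode lower bound. That bound already shows that the rate $\tilde O(d^2U^2/\varepsilon^2)$ printed in Theorem 6.10 of Hu and Yu omits horizon factors.

Uniform policy evaluation is studied by Yin et al. (2021) and Yin and Wang (2021). The upper bounds in M3 are of the type found there.

Our proofs borrow several ideas:

- Total-variance bounds and rare-exit instances come from Azar et al. (2013). Zhang et al. (2021) use total variance along policies that are not optimal for the reward at hand.
- Decoding a hidden exit distribution from reward queries is due to Jin et al. (2020).
- Zhang et al. (2024) group stages with similar values in stationary linear MDPs.
- We also use chaining (Dudley, 1967), optimal-stopping envelopes (Snell, 1952) and Maurey's sampling argument (Pisier, 1981).

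The main new ingredient is the multiscale cover in Lemma 4.3, which needs no relation between the kernels of different stages.

## 3. Model and Protocols

### 3.1. Anchored linear MDPs

There are $S$ states, at most $A$ actions and $H$ stages. The initial distribution is known. Our upper bounds hold from every start state, so they use it only to report returns.

**Assumption 3.1** (Anchored mixture). Known features $\phi_h(s,a)\in\Delta_d$ and unknown distributions $P_h^j$ satisfy
$$P_h(\cdot\mid s,a)=\sum_{j=1}^d\phi_h(s,a)_jP_h^j.$$
At each stage, every unit vector is the feature of some known pair.

A tabular MDP is the case $d=SA$ with one-hot features.

A reward parameter $\theta\in[0,1]^{H\times d}$ defines $r_h^\theta(s,a)=\langle\phi_h(s,a),\theta_h\rangle$. Because of the anchors, every linear reward with values in $[0,1]$ has this form. The objectives are $\theta^{(1)},\dots,\theta^{(m)}$, and $\theta^w=\sum_iw_i\theta^{(i)}$. We write $V_h^{\pi,\theta}$ and $V_h^{*,\theta}$ for value functions, and $v(\pi)\in\mathbb R^m$ for the expected return vector.

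**Definition 3.2** (Return scale). For $U\in[1,H]$, let $\Theta_U$ be the set of $\theta$ with $V_h^{*,\theta}(s)\le U$ for all $h,s$. We assume that all objectives lie in $\Theta_U$. By convexity, so does every $\theta^w$.

This uniform bound is the one Hu and Yu use to prove their Theorem 6.14. It is automatic for $U=H$.

### 3.2. Protocols and objectives

An *anchor query* $(h,j)$ returns an independent draw from $P_h^j$. An *episode* consists of one query per stage. One query simulates a generative-model call at any $(h,s,a)$, and one episode simulates a trajectory. The mean reward functions are disclosed after exploration.

**Definition 3.3** (Three tasks). Without further queries, the learner must do one of the following.

- **Decide:** output a map $w\mapsto\hat\pi(w)$ whose value at every $w$ is $\varepsilon$-optimal for $\theta^w$.
- **Report:** decide, and also output $\hat v(w)$ with $\|\hat v(w)-v(\hat\pi(w))\|_\infty\le\varepsilon$ for every $w$.
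- **Evaluate:** estimate $v(\pi)$ within $\varepsilon$ in $\ell_\infty$ for every deterministic Markov $\pi$.

Let $N_{\rm dec},N_{\rm rep},N_{\rm eval}$ be the least episode budgets that give success probability $3/4$ on every instance. Outside the tabular case we allow $A\ge d$. The letters $c,C$ denote absolute constants. Tildes hide logarithms of $d,S,A,H,1/\varepsilon$, but never of $m$.

## 4. Checkpoint Envelopes

Draw $n$ samples at each $(h,j)$, using $dn$ episodes. Let $\hat P_h^j$ be the empirical distributions and $\hat P_h$ their mixtures. Put $\hat T_hf(s)=\max_a\hat P_hf(s,a)$.

### 4.1. Estimation error is controlled by drift

A sequence $f=(f_1,\dots,f_{H+1})$ of functions on states, with $f_{H+1}=0$, is *adapted* if $f_h$ depends only on the samples from stages $h,\dots,H$. Families of such sequences are always indexed by sets that do not depend on the data. Put
$$\xi_h^j(f)=(\hat P_h^j-P_h^j)f_{h+1}.$$

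**Definition 4.1** (Runs). A run $\omega=(h_0,s,\pi)$ starts in state $s$ at stage $h_0$ and follows a deterministic Markov policy $\pi$ in the true MDP. At each step it draws $j_h\sim\phi_h(s_h,a_h)$ and then $s_{h+1}\sim P_h^{j_h}$. With the data held fixed, define the seminorms
$$\mathrm{Err}_\omega(f)=\mathbb E_\omega\sum_{h=h_0}^H|\xi_h^{j_h}(f)|,\qquad
\mathrm{Dr}_\omega(f)=\mathbb E_\omega\sum_{h=h_0}^H\big|f_h(s_h)-\hat P_hf_{h+1}(s_h,a_h)\big|.$$

Telescoping under the true kernel gives
$$\Big|\,f_{h_0}(s)-\mathbb E_\omega\sum_{h=h_0}^H\big(f_h(s_h)-\hat P_hf_{h+1}(s_h,a_h)\big)\Big|\le\mathrm{Err}_\omega(f).\tag{1}$$

**Lemma 4.2** (Drift controls error). *Let $\mathcal F$ be a finite family of adapted sequences with $\|f\|_\infty\le b$. Fix $\beta\in(0,1]$ and $\Lambda\ge2H\log(2d)+\log(|\mathcal F|/\delta)$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all runs $\omega$,*
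$$\mathrm{Err}_\omega(f)\le\beta\,\mathrm{Dr}_\omega(f)+\frac{8b\Lambda}{\beta n}.$$

The term $\log|\mathcal F|$ is paid once for the whole horizon. It is added to $H$ and not multiplied by it.

### 4.2. A small cover of all optimal value sequences

Define truncated empirical values by $\bar V^\theta_{H+1}=0$ and
$$\bar V_h^\theta(s)=\min\Big\{2U,\ \max_a\big[r_h^\theta+\hat P_h\bar V^\theta_{h+1}\big](s,a)\Big\}.$$
Call $W$ *excessive* if $W_h\ge\hat T_hW_{h+1}$ for all $h$.

**Lemma 4.3** (Checkpoint cover). *For $\tau\in(0,U]$ there is a family $\mathcal W_\tau$ of adapted excessive sequences with*
$$\log|\mathcal W_\tau|\le\frac{HD}{\lceil\tau\rceil}\log\frac{4U}{\tau}$$
*and the following property. For every data set and every $\theta$, some $W\in\mathcal W_\tau$ satisfies $0\le W\le\bar V^\theta\le W+2\tau$.*

At scale $\tau$, the range is $O(\tau)$ and the entropy is $\tilde O(HD/\tau)$. Their product, which is what enters Lemma 4.2, is $\tilde O(HD)$. Excessiveness bounds the drift along every policy.

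## 5. Plug-in Algorithms

**Algorithm 1 (plug-in).** Given $\theta$, compute the optimal values $\hat V^\theta$ of the empirical MDP. Return its greedy policy $\hat\pi^\theta$, breaking ties in a fixed order.

This is the algorithm of Hu and Yu's Theorem 6.14. It needs only the queried scalar reward. The truncation in Section 4.2 is used in the analysis only.

**Algorithm 2 (sparse plug-in).** Let $\Xi_k$ be the set of averages of $n_k=\lceil4^k\log(4dH)\rceil$ objectives, with repetition allowed. Put $K=\lceil\log_2(4H/\varepsilon)\rceil$. Given $w$, choose $\theta\in\Xi_K$ with $\|\theta-\theta^w\|_\infty\le2^{-K}$ and return $\hat\pi^\theta$.

An approximation within $2^{-k}$ exists in every $\Xi_k$. Indeed, draw $n_k$ objectives independently from $w$. By Hoeffding's inequality, their average fails with probability at most $2dH(4dH)^{-2}<1$.

## 6. Main Results

### 6.1. M1: Uniform guarantees for plug-in planning

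**Theorem 6.1** (All rewards). *Let $\varepsilon\in(0,U]$ and $\delta\in(0,1)$, and suppose*
$$n\ge\frac{CU}{\varepsilon^2}\Big(HD\log^3(2U)+HU\log(2d)+U\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, for all $\theta\in\Theta_U$ and all $h,s$,*
$$V_h^{*,\theta}(s)-V_h^{\hat\pi^\theta,\theta}(s)\le\varepsilon,\qquad|\hat V_h^\theta(s)-V_h^{*,\theta}(s)|\le\varepsilon/2.$$

**Theorem 6.2** (Fewer objectives). *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and suppose*
$$n\ge\frac{CH^2K}{\varepsilon^2}\Big(H\log(2d)+K\log(4dH)\log m+\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, Algorithm 2 is $\varepsilon$-optimal for every $w$ and every start state.*

### 6.2. M2: Matching lower bounds

The remaining results assume
$$d,S\ge16,\qquad H\ge4,\qquad1\le U\le H,\qquad0<\varepsilon\le U/25600.\tag{R}$$
They also hold within the tabular class, with $d=SA$ and any $A\ge2$, provided $H\ge2\log_2S$.

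**Theorem 6.3** (Decision lower bound). *Under (R), a learner that solves Decide with probability $3/4$ on every instance needs a budget of*
$$T\ge c\,\frac{dHU^2}{\varepsilon^2}\Big(H+\min\Big\{\frac{DH}{U},\ \log_+\frac md\Big\}\Big)$$
*anchor queries, and hence at least $T/H$ episodes. This holds even if the objectives are known in advance, queries are allocated adaptively across stages, and output policies are randomized and history dependent.*

**Corollary 6.4** (Minimax rates). *Under (R), for unrestricted $m$,*
$$N_{\rm dec}=\tilde\Theta\big(dHU(U+D)/\varepsilon^2\big).$$
*For $U=H$ and every $m\ge1$,*
$$N_{\rm dec}=\tilde\Theta\big(dH^2(H+\min\{D,\log m\})/\varepsilon^2\big).$$
*In the tabular class with $U=H$ and unrestricted $m$, the minimax number of generative-model calls is $\tilde\Theta(SAH^3(S+H)/\varepsilon^2)$.*

This follows from Theorems 6.1–6.3 and the inequality $\log m\le\log_+(m/d)+\log d$.

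For unrestricted $m$, the decision bound in Hu and Yu's Theorem 6.14 can thus be improved by the factor $SHU/(U+D)$ and no further, up to logarithms. For $S\ge d$, the true rate is $H/d+H/U$ times the expression $d^2U^2/\varepsilon^2$ in their Theorem 6.10. That expression is correct for anchor sampling when $U\asymp H\lesssim d$.

### 6.3. M3: The cost of reporting and evaluating

Hu and Yu's hypervolume certificate concerns the convex hull of the vectors $v(\hat\pi(w))$. They leave the estimation of these vectors to a separate step. Report asks for that step to be done for all $w$ from the exploration data.

**Theorem 6.5** (Separation). *Assume (R).*

*(a) For every $m\ge1$, $N_{\rm eval}=\tilde\Theta(dSHU^2/\varepsilon^2)$.*

*(b) Suppose that $m$ is unrestricted and $\varepsilon\le1/200$, or that $m>Hd$ and $\varepsilon\le1/(200Hd)$. Then $N_{\rm rep}=\tilde\Theta(dDHU^2/\varepsilon^2)$.*

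In the first case of (b), reporting costs a factor $\tilde\Theta(\min\{D,U\})$ more than deciding. In the second case, with $U=H$ and $m=Hd+1$, it costs a factor $\tilde\Theta(D)$ more.

## 7. Discussion and Limitations

**Summary.** With anchor sampling, uniformity over preferences multiplies the single-reward cost by $1+D/U$, up to logarithms. At that budget the empirical model gives good decisions for every preference, even though its policy values can be unreliable.

**Limitations.** The rates are tight only up to logarithms. The dependence on $m$ is not fully determined when $U\ll H$. The term $D$ in the decision lower bound uses exponentially many objectives, which Theorem 6.2 shows is necessary when $U=H$ and that term dominates. Algorithm 2 needs all objectives after exploration, and the reporting lower bound needs small absolute error. Our upper bounds rely on anchors and on direct sampling.

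## References

- Azar, M. G., Munos, R., Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Chen, Z., Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- Cover, T., Thomas, J. (2006). *Elements of Information Theory*. Wiley.
- Cui, Q., Yang, L. (2020). Is plug-in solver sample-efficient for feature-based reinforcement learning? *NeurIPS*.
- Domingues, O. D., Ménard, P., Kaufmann, E., Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*
- Hu, M., Yu, M. (2026). Near-minimax multi-objective RL under predictable adversarial preferences and preference-free exploration in linear MDPs. *ICML*.
- Hu, P., Chen, Y., Huang, L. (2023). Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*.
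- Jin, C., Krishnamurthy, A., Simchowitz, M., Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, G., Wei, Y., Chi, Y., Chen, Y. (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*.
- Ménard, P., et al. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Ridel, O., Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Snell, J. L. (1952). Applications of martingale system theorems. *Trans. AMS*.
- Wagenmaker, A., Chen, Y., Simchowitz, M., Du, S., Jamieson, K. (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*.
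- Wang, Y. (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
- Wu, J., Braverman, V., Yang, L. (2021). Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Yang, L., Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Yin, M., Bai, Y., Wang, Y.-X. (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- Yin, M., Wang, Y.-X. (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*.
- Zhang, Z., Du, S., Ji, X. (2021). Near optimal reward-free reinforcement learning. *ICML*.
- Zhang, Z., Lee, J., Chen, Y., Du, S. (2024). Horizon-free regret for linear Markov decision processes. *ICLR*.

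## A. External Tools

Besides the inequalities of Hoeffding and Pinsker, we use four standard facts.

**A.1. Divergence decomposition** (Lattimore and Szepesvári, 2020, Chapter 15). Consider an adaptive transcript, possibly stopped at a bounded stopping time. The KL divergence between its laws under two instances is $\sum_q\mathbb E[T_q]\,\mathrm{KL}(P_q\|P_q')$. Here $T_q$ counts queries of type $q$, and the expectation is under the first instance.

**A.2. Fano's inequality** (Cover and Thomas, 2006). Suppose a uniformly random index among $Z$ laws $P_i$ can be recovered with probability $3/4$. Then every law $P_0$ satisfies $\max_i\mathrm{KL}(P_i\|P_0)\ge\frac34\log Z-\log2$.

**A.3. Codes.** The cube $\{\pm1\}^\ell$ contains $\lceil e^{\ell/128}\rceil\ge2$ vectors with pairwise inner products at most $\ell/8$. To see this, choose them greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-\ell/128}$ of the cube. We call any set with this inner-product bound a *code*.

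**A.4. Sign patterns.** Any $\ell$ linear forms on $\mathbb R^d$ produce at most $(2\ell+1)^d$ patterns in $\{-,0,+\}^\ell$. This follows from the recursion $F(\ell,d)\le F(\ell-1,d)+2F(\ell-1,d-1)$.

## B. Proofs for New Claims

Sections B.1–B.4 prove the upper bounds for deciding. Section B.5 builds the hard instances, which are used in B.6 and B.7.

### B.1. Proof of Lemma 4.2

Let $\lambda=\beta/(4b)$ and $\nu_h^j=\mathrm{Var}_{P_h^j}(f_{h+1})$. Condition on the samples from stages after $h$. Then $f_{h+1}$ is fixed, and $n\xi_h^j(f)$ is a sum of $n$ independent centered variables bounded by $2b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of
$$\exp\big(n\lambda|\xi_h^j(f)|-n\lambda^2\nu_h^j\big)$$
is at most $2$.

Fix $f$, $h_0$ and a path $(j_{h_0},\dots,j_H)$. Integrating out stages $h_0,h_0+1,\dots$ in turn shows that the product of these exponentials has mean at most $2^H$. Apply Markov's inequality and a union bound over at most $Hd^H|\mathcal F|$ choices. With probability at least $1-\delta$, every choice satisfies
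$$\sum_{h\ge h_0}|\xi_h^{j_h}(f)|\le\lambda\sum_{h\ge h_0}\nu_h^{j_h}+\frac{\Lambda}{\lambda n}.\tag{2}$$

We may average (2) over any run, including a data-dependent one. By Jensen's inequality over $j_h$, and because $f_{H+1}=0$,
$$\begin{aligned}
\mathbb E_\omega\sum_h\nu_h^{j_h}
&\le\mathbb E_\omega\sum_h\big[f_{h+1}(s_{h+1})^2-(P_hf_{h+1})(s_h,a_h)^2\big]\\
&\le\mathbb E_\omega\sum_h\big[f_h(s_h)^2-(P_hf_{h+1})(s_h,a_h)^2\big]\\
&\le2b\,\mathbb E_\omega\sum_h\big|f_h(s_h)-P_hf_{h+1}(s_h,a_h)\big|\\
&\le2b\,\big(\mathrm{Dr}_\omega(f)+\mathrm{Err}_\omega(f)\big).
\end{aligned}$$
Hence $\mathrm{Err}\le\frac\beta2(\mathrm{Dr}+\mathrm{Err})+4b\Lambda/(\beta n)$. Rearranging with $\beta\le1$ proves the lemma. ∎

### B.2. Proof of Lemma 4.3

Each $\bar V_h^\theta$ belongs to the data-independent class
$$\Big\{s\mapsto\min\big\{2U,\max_a\langle\phi_h(s,a),q\rangle\big\}:\ q\in[0,3U]^d\Big\}.$$
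If $d\le S$, round the coordinates of $q$ down to multiples of $\tau$. Otherwise round the function values down. This gives a set $\mathcal N_h$ of at most $(4U/\tau)^D$ functions. Every member $V$ of the class has some $g\in\mathcal N_h$ with $0\le g\le V\le g+\tau$.

Call $h\in[H]$ a *checkpoint* if $\lceil\tau\rceil$ divides $h$. Choose any $g_h\in\mathcal N_h$ at each checkpoint, and set $g_h=0$ elsewhere. Define
$$W_{H+1}=0,\qquad W_h=\max\{g_h,\ \hat T_hW_{h+1}\}.$$
These sequences are adapted, excessive and nonnegative. There are at most $H/\lceil\tau\rceil$ checkpoints, so their number satisfies the stated bound.

Given $\theta$ and the data, take $g_h$ to be the lower approximation of $\bar V_h^\theta$ at each checkpoint. Rewards lie in $[0,1]$, so
$$\hat T_h\bar V^\theta_{h+1}\le\bar V_h^\theta\le1+\hat T_h\bar V^\theta_{h+1}.$$
The first inequality gives $W\le\bar V^\theta$ by backward induction.

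Put $e_h=\|\bar V_h^\theta-W_h\|_\infty$. The second inequality gives $e_h\le1+e_{h+1}$. Also $e_h\le\tau$ at checkpoints, and $e_{H+1}=0$. Every stage is at most $\lceil\tau\rceil-1<\tau$ steps before a checkpoint or before $H+1$. Hence $e_h\le2\tau$. ∎

### B.3. Proof of Theorem 6.1

**Scales.** For $k\ge1$, put $\tau_k=2^{-k}U$, $b_k=4\tau_k$ and $\mathcal W^k=\mathcal W_{\tau_k}$. Put $\mathcal W^0=\{0\}$. Let $\mathcal F_k$ consist of the differences between members of $\mathcal W^k$ and $\mathcal W^{k-1}$, clipped pointwise to $[-b_k,b_k]$. These sequences are adapted. Set
$$\Lambda_k=2H\log(2d)+\log\frac{2^k}\delta+\frac{2(k+2)HD}{\lceil\tau_k\rceil},\qquad\Gamma=\sum_{k\ge1}\sqrt{b_k\Lambda_k}.$$
We have $\tau_k/\lceil\tau_k\rceil\le\min\{1,\tau_k\}$ and
$$\sum_{k\ge1}\sqrt{(k+2)\min\{1,\tau_k\}}\le C\log^{3/2}(2U).$$
It follows that
$$\Gamma^2\le C\big(HD\log^3(2U)+HU\log(2d)+U\log(1/\delta)\big).$$

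Let $\beta=\varepsilon/(32U)$ and $\beta_k=\beta\sqrt{b_k\Lambda_k}/\Gamma$, so that $\sum_k\beta_k=\beta$. Apply Lemma 4.2 to each $\mathcal F_k$, with parameter $\beta_k$ and failure probability $2^{-k}\delta$. We work on the intersection of these events.

**Chaining.** Fix $\theta$ and a run. Choose $W^k\in\mathcal W^k$ by Lemma 4.3, and let $W^0=0$. Then $f^k=W^k-W^{k-1}$ has norm at most $b_k$, so it coincides with a member of $\mathcal F_k$. Put
$$X=\sum_{k\ge1}\mathrm{Err}(f^k)\le2H\sum_kb_k<\infty.$$
Then $\mathrm{Err}(W^k)\le X$ for every $k$, and in the limit $\mathrm{Err}(\bar V^\theta)\le X$.

Since $W^k$ is excessive, all its drift terms are nonnegative. So (1) gives $\mathrm{Dr}(W^k)\le2U+X$, and therefore $\mathrm{Dr}(f^k)\le4U+2X$. Summing Lemma 4.2 over $k$ yields
$$X\le\beta(4U+2X)+\frac{8\Gamma^2}{\beta n}.$$
For $n\ge2048U\Gamma^2/\varepsilon^2$, the right side is at most $\varepsilon/4+X/2$. Thus
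$$\mathrm{Err}_\omega(\bar V^\theta)\le\varepsilon/2\qquad\text{for all }\theta\text{ and }\omega.\tag{3}$$

**Decisions.** Let $\theta\in\Theta_U$, and let $\pi$ be greedy for $r_h^\theta+\hat P_h\bar V_{h+1}^\theta$. Along $\pi$, each drift term of $\bar V^\theta$ is at most the reward. By (1) and (3),
$$\bar V_h^\theta(s)\le V_h^{\pi,\theta}(s)+\varepsilon/2<2U\qquad\text{for all }h,s.$$
The truncation is therefore never active, so $\bar V^\theta=\hat V^\theta$ and $\pi=\hat\pi^\theta$.

Along a true optimal policy, each drift term of $\hat V^\theta$ is at least the reward. Hence $\hat V_h^\theta(s)\ge V_h^{*,\theta}(s)-\varepsilon/2$. Together, the two inequalities prove both claims. ∎

### B.4. Proof of Theorem 6.2

Put $\Xi_0=\{0\}$. For $1\le k\le K$, set
$$b_k=3H2^{-k},\qquad\beta_k=\frac{2^k\varepsilon}{240HK},\qquad\Lambda_k=2H\log(2d)+2n_k\log m+\log\frac{2^k}\delta.$$
Since $2^K\le8H/\varepsilon$, we have $\sum_k\beta_k\le1/8$. Apply Lemma 4.2 to the differences $\hat V^\theta-\hat V^{\theta'}$ with $\theta\in\Xi_k$ and $\theta'\in\Xi_{k-1}$, clipped to $[-b_k,b_k]$.

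Given $w$, choose $\theta^k\in\Xi_k$ within $2^{-k}$ of $\theta^w$, where $\theta^K$ is the algorithm's choice. Write $\hat V^k=\hat V^{\theta^k}$ and $f^k=\hat V^k-\hat V^{k-1}$. Then $\|f^k\|_\infty\le b_k$.

Fix a start state $s$. Consider the runs of $\hat\pi=\hat\pi^{\theta^K}$ and of a true optimal policy for $\theta^K$. Let $X$ be the larger of their two values of $\sum_k\mathrm{Err}(f^k)$. As in B.3, (1) gives
$$V_1^{*,\theta^K}(s)-X\le\hat V_1^K(s)\le V_1^{\hat\pi,\theta^K}(s)+X.\tag{4}$$

For either run, with policy $\pi$, define
$$\Delta_k=\mathbb E_\omega\sum_h\big[\hat V_h^k(s_h)-(r_h^{\theta^k}+\hat P_h\hat V_{h+1}^k)(s_h,a_h)\big].$$
Its summands are nonnegative. Using (1), then $\|\theta^k-\theta^K\|_\infty\le2^{1-k}$, and then (4),
$$\Delta_k\le\hat V_1^k(s)-V_1^{\pi,\theta^k}(s)+X\le4H2^{-k}+2X.$$
Consequently
$$\mathrm{Dr}(f^k)\le\Delta_k+\Delta_{k-1}+b_k\le15H2^{-k}+4X.$$
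Summing Lemma 4.2 over $k$ gives
$$X\le\frac{\varepsilon}{16}+\frac X2+\frac{CH^2K}{\varepsilon n}\sum_{k\le K}4^{-k}\Lambda_k.$$
The hypothesis on $n$ makes the last term at most $\varepsilon/16$, so $X\le\varepsilon/4$. By (4), $\hat\pi$ is $\varepsilon/2$-optimal for $\theta^K$. Passing to $\theta^w$ costs at most $2H2^{-K}\le\varepsilon/2$. ∎

### B.5. The hard instances

**States and features.** In the general case, take $G=1$ and $B=\lfloor d/2\rfloor$. In the tabular case, let $G$ be the largest power of two not exceeding $S/2$, and take $B=A$. Put $L=\lfloor D/16\rfloor$.

The actions are $0,\dots,B-1$. There are $G$ *homes*, $2L$ *exits* $(l,\varsigma)\in[L]\times\{\pm1\}$, a *prize*, and an absorbing *sink*. The remaining states are unreachable and lead to the sink. Let $E$ be the set of home–action pairs with nonzero action. Then $d/8\le|E|\le GB\le d$.

All features are one-hot. In the general case, we use one coordinate per home–action pair, two per exit (action 1 and all other actions), and one each for the prize and the sink. This takes $B+4L+2\le d$ coordinates. Fewer than $B$ remain, and we assign them to actions of an unreachable state.

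**Stages.** The first $R=\log_2G\le H/2$ stages are for routing. Homes are labeled by $\{0,1\}^R$, and at stage $h\le R$ action 1 flips bit $h$. The start is a fixed home. Put
$$u=\max\{1,\lfloor U/4\rfloor\},\quad J=\Big\lfloor\frac{H-R}{2u}\Big\rfloor,\quad M=Ju,\quad p=\frac1{2M},\quad\alpha=\frac{1600\,\varepsilon}{u}.$$
Under (R), we have $U/8\le u\le U$, $M\ge H/8$ and $\alpha\le1/2$.

After routing come $J$ blocks. Each has $u$ *probing* stages followed by $u$ *paying* stages. Number the probing stages $t=1,\dots,M$.

At probing stage $t$, a home–action pair $e$ stays at its home with probability $1-p$. It moves to exit $(l,\varsigma)$ with probability
$$\frac p{2L}\big(1+\alpha\varsigma\,\sigma_{t,e}(l)\big),\qquad\sigma_{t,e}\in\{-1,0,1\}^L.$$
Only $\sigma$ is unknown. In all other cases a home stays put.

A state is *held* if it stays put inside a block and moves to the sink at the block's last stage. The prize is held. Outside the blocks, all non-home states move to the sink. Unspecified rewards are zero, and surplus objectives are identically zero.

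**Information per query.** Compare a probing distribution with its version at $\sigma=0$. The KL divergence in one direction is at most $\chi^2\le p\alpha^2$. In the other direction it is at most $-\frac p2\log(1-\alpha^2)\le p\alpha^2$. Moreover,
$$\frac1{p\alpha^2}\ge c\,\frac{HU^2}{\varepsilon^2}.\tag{5}$$

**Lemma B.1** (Decoding). *Suppose the instances are indexed by $\mathcal Z^E$ with $|\mathcal Z|\ge2$, share the same objectives, and no output is correct for two of them. Then success with probability $3/4$ requires*
$$T\ge c\,\frac{dHU^2}{\varepsilon^2}\log|\mathcal Z|.$$

*Proof.* A correct output identifies the instance. Apply A.1 and A.2 with reference instance $\sigma=0$. Since $|E|\ge2$,
$$Tp\alpha^2\ge\tfrac34|E|\log|\mathcal Z|-\log2\ge\tfrac14|E|\log|\mathcal Z|.$$
Now use (5). ∎

### B.6. Proof of Theorem 6.3

In this proof the exits are held under every action.

**Rewards.** Take $z=(z_1,\dots,z_J)\in\{\pm1\}^{JL}$ and a function $\kappa$ from home–action pairs to $[0,4]$. They define the following reward.

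- At the paying stages of block $b$, exit $(l,\varsigma)$ pays $\frac12\mathbf 1\{\varsigma=z_b(l)\}$.
- At the probing stages, pair $e$ pays $pu\alpha\kappa(e)/4$.

These rewards lie in $[0,1]$. Each kind totals at most $u/2$ on any trajectory, so the reward belongs to $\Theta_U$.

For $t$ in block $b$, define the score
$$\mathrm{sc}_t(e)=\langle\sigma_{t,e},z_b\rangle/L+\kappa(e).$$
For a policy, let $y_t$ be the law of the pair it plays at probing stage $t$, given that it has not exited. The chance of staying is always $1-p$, so $y_t$ does not depend on $\sigma$. The policy's value is
$$\frac{pu}4\sum_{t=1}^M(1-p)^{t-1}\big(1+\alpha\,\mathbb E_{y_t}\mathrm{sc}_t\big).\tag{6}$$

In both families below, one policy attains the top score at every $t$. We have $(1-p)^{t-1}\ge1/2$ and $pu\alpha/8=100\varepsilon/M$. Hence every $\varepsilon$-optimal policy satisfies
$$\frac1M\sum_t\big(\max\mathrm{sc}_t-\mathbb E_{y_t}\mathrm{sc}_t\big)\le\frac1{100}.\tag{7}$$

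**Family I: one objective.** This is the classical bandit argument. Disable routing and start at a uniformly random home. Take $z=\mathbf 1$ and $\kappa=0$. In each of the $MG$ cells $(t,x)$, where $x$ is a home, independently plant one uniformly random action with $\sigma=\mathbf 1$. All other actions have $\sigma=0$.

Let $Y$ be the average over cells of the conditional probability that the output policy plays the planted action. By (7), a successful learner has $\mathbb EY\ge\frac34\cdot0.99>0.74$.

Put $t_0=10T/(MG)$. At most a tenth of the cells receive more than $t_0$ queries. Fix one cell and the plants in all other cells. Let $Y_a$ be the output probability of action $a$ in this cell, set to zero if the cell receives more than $t_0$ queries. It is determined by the transcript stopped just before that threshold is exceeded.

Compare with the instance that has no plant in this cell. By A.1, Pinsker's inequality and Jensen's inequality,
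$$\frac1B\sum_a\mathbb E_aY_a\le\frac1B+\sqrt{\frac{t_0p\alpha^2}{2B}},$$
where $\mathbb E_a$ refers to planting $a$. Averaging over the cells and the other plants gives
$$0.74\le\frac1{10}+\frac12+\sqrt{\frac{5Tp\alpha^2}{MGB}}.$$
By (5), $T\ge c\,dH^2U^2/\varepsilon^2$. This proves the theorem when $m<2d$.

**Family II: many objectives.** Let $m\ge2d$. By A.3, choose a code $\mathcal Z\subset\{\pm1\}^{JL}$ of size
$$\min\big\{\lceil e^{JL/128}\rceil,\ \lfloor m/d\rfloor\big\}.$$
Then $\log|\mathcal Z|\ge c\min\{DH/U,\log(m/d)\}$.

An instance assigns a word $z^e\in\mathcal Z$ to each $e\in E$, and sets $\sigma_{t,e}=z_b^e$ throughout block $b$. Action 0 has $\sigma=0$.

There is one objective for each $(e,z)\in E\times\mathcal Z$, so there are at most $m$. If $e=(x,a)$, this objective uses the word $z$, with $\kappa(e)=3$, $\kappa(x,0)=7/2$ and $\kappa=0$ elsewhere. The top score always belongs to $e$ or to $(x,0)$, so routing to $x$ attains it.

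Take two distinct instances. For some $e$, they have words $z^e=z$ and $z^e=z'\ne z$, respectively. Consider the objective $(e,z)$.

In the first instance, $e$ has score $4$. The gap in (7) is therefore at least $(1-y_t(e))/2$ for every $t$.

In the second instance, let $\gamma$ be the fraction of blocks with $\langle z_b,z_b'\rangle\le L/4$. The code property gives $-\gamma+(1-\gamma)/4\le1/8$, so $\gamma\ge1/10$. In these blocks $e$ has score at most $13/4$, and the gap is at least $y_t(e)/4$.

For any fixed policy, the two average gaps thus sum to at least $1/40>2/100$. The policy cannot satisfy (7) in both instances, so Lemma B.1 applies. Taking the larger of the bounds from the two families proves the theorem. ∎

### B.7. Proof of Theorem 6.5

**Upper bounds.** For a deterministic Markov $\pi$ and $\theta\in\Theta_U$, define $F_{H+1}=0$ and
$$F_h(s)=\min\big\{2U,\ (r_h^\theta+\hat P_hF_{h+1})(s,\pi_h(s))\big\}.$$
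Let $\eta=\varepsilon/(32H)$. Rounding values down gives a data-independent $\eta$-net $\mathcal F$ for all these sequences, with $\log|\mathcal F|\le HS\log(4U/\eta)$.

Now restrict to policies that are greedy, at each stage, for some linear function $\langle\phi_h,q\rangle$. By A.4 there are at most $(SA^2)^d$ such rules per stage. Given the rule, $F_h$ is determined by a vector in $[0,3U]^d$. Rounding that vector gives a net with $\log|\mathcal F|\le Hd\log(4SA^2U/\eta)$.

Apply Lemma 4.2 to either net, with $b=2U$ and $\beta=\varepsilon/(8U)$. Along a run of $\pi$, each drift term of $F$ lies between zero and the reward, so $\mathrm{Dr}(F)\le U$. Rounding changes each seminorm by at most $2H\eta$. Thus
$$\mathrm{Err}(F)\le\beta U+4H\eta+\frac{16U\Lambda}{\beta n}\le\frac\varepsilon2\qquad\text{when }n\ge512U^2\Lambda/\varepsilon^2.$$
By (1), $F_h\le V_h^{\pi,\theta}+\varepsilon/2<2U$. So $F$ is the empirical value of $\pi$, and (1) gives $\|F-V^{\pi,\theta}\|_\infty\le\varepsilon/2$.

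The first net proves the upper bound in (a). For (b), use the smaller of the two nets. The greedy class contains $\hat\pi^\theta$ and a true optimal policy for $\theta$. Hence $\hat\pi^{\theta^w}$ is $\varepsilon$-optimal, and its empirical return vector is accurate in every coordinate.

**Family III.** In this family the exits are not held. At an exit, action 1 has the same transition as the prize, and all other actions lead to the sink.

Objective 1 pays $1/2$ at paying stages, both at the prize and for action 1 at an exit. Taking action 1 at an exit therefore earns exactly $u/2$ in total.

Choose a code $\mathcal Z\subset\{\pm1\}^{ML}$ of size $\lceil e^{ML/128}\rceil$. An instance assigns $z^e\in\mathcal Z$ to each $e\in E$ and sets $\sigma_{t,e}=z_t^e$. The signs now change at every probing stage. Action 0 again has $\sigma=0$.

Let $\pi_{e,z}$ route to the home of $e$ and always play $e$ there. After exiting to $(l,\varsigma)$ from probing stage $t$, it takes action 1 exactly when $\varsigma=z_t(l)$. This policy is deterministic and Markov.

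Take two instances with $z^e=z$ and $z^e=z'\neq z$. As in (6), their values of $v_1(\pi_{e,z})$ differ by
$$\frac{pu\alpha}4\sum_t(1-p)^{t-1}\Big(1-\frac{\langle z_t,z_t'\rangle}L\Big)\ge100\varepsilon\cdot\frac78>87\varepsilon.\tag{8}$$

**Lower bound in (a).** Only objective 1 is needed. In the general case, exits can then share the features of the prize and the sink, so we may take $L=\lfloor S/16\rfloor$. In the tabular case $L$ already has this value. By (8), no output is correct for two instances. Lemma B.1 gives $T\ge c\,dSH^2U^2/\varepsilon^2$.

**Lower bound in (b).** Keep $L=\lfloor D/16\rfloor$. Let the reward $\theta^{e,z}$ pay $p/2$ for each play of $e$ at a probing stage, and $1/2$ for the choice that $\pi_{e,z}$ prescribes at an exit. Its values are at most $3/4$.

If $m$ is unrestricted, add all the rewards $\theta^{e,z}$ as objectives. Otherwise, add the $Hd$ indicators of single stage–feature pairs. Then $\theta^{e,z}/\|\theta^{e,z}\|_1$ is a mixture of objectives, and $\|\theta^{e,z}\|_1\le Hd$. Under either hypothesis of (b), a correct answer $\pi$ to the corresponding query is $1/200$-optimal for $\theta^{e,z}$.

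If a trajectory exits, record the probing stage, the pair played, the exit reached, and whether action 1 followed. Let $\mu^\pi$ be the sub-probability law of this record when $\sigma=0$. Under $\sigma$, a record beginning with $(t,e',l,\varsigma)$ has its probability multiplied by $1+\alpha\varsigma\sigma_{t,e'}(l)\ge1/2$.

Call a record *faulty* if $\pi_{e,z}$ cannot produce it. The suboptimality of $\pi$ for $\theta^{e,z}$ is at least half the probability of a faulty record. Faulty records therefore have $\mu^\pi$-mass at most $4/200$. The marginal of $(t,l,\varsigma)$ under $\mu^\pi$ is the same for all policies, and it determines the unique non-faulty record. Hence
$$\|\mu^\pi-\mu^{\pi_{e,z}}\|_1\le8/200.$$

The difference in $v_1(\pi)$ between the two instances is linear in $\mu^\pi$, with coefficients at most $(u/2)(2\alpha)=1600\varepsilon$ in absolute value. By (8), this difference is at least $87\varepsilon-64\varepsilon>2\varepsilon$. No policy and reported vector can be correct for both instances. Lemma B.1 gives $T\ge c\,dDH^2U^2/\varepsilon^2$.

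Dividing the two query bounds by $H$ gives the stated episode bounds. ∎
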